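# Minimizing the Time That Disks Are Involved in Data Migration

Claude

*Autonomous unpublished manuscript*

## Abstract

In data migration, disks are the vertices of a graph and transfers are its edges. Transfers run without interruption, and two that share a disk may not overlap. The min-sum version of the problem charges each disk from time 0 until its last transfer ends, and it has constant-factor approximations. We ask what happens when each disk is charged only from the start of its own first transfer.

For n transfers and maximum degree Δ, we give a randomized O(log² n log Δ)-approximation, with arbitrary lengths and weights. We also show that, for every ε > 0, there is no (log n)^{2−ε}-approximation unless NP has quasi-polynomial time algorithms. This holds even for simple bipartite graphs with unit lengths and unit weights.

On graphs with no induced path on q vertices, our ratio improves to O(q log n log Δ). The lower bound also holds on such graphs, not necessarily bipartite, when q ≥ 13. For each fixed q ≥ 13 the exponent 2 is therefore optimal, unless NP has randomized quasi-polynomial time algorithms. For general graphs, a gap of about log n remains.

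**Key Words and Phrases:** Data migration, open shop, interval edge coloring, LP rounding, hardness of approximation.

## 1 Introduction

When a storage system changes its data layout, each disk must exchange items with other disks, one at a time. Coffman et al. [7] studied the makespan of such transfer schedules and showed that greedy scheduling is within a factor 2 of optimal.

Kim [17] considered the weighted sum of the disks' completion times. She obtained ratios of 3 for unit lengths and 9 for arbitrary lengths. Gandhi, Halldórsson, Kortsarz and Shachnai [12] improved the second ratio by letting edges wait before they start; the corrected version of their result gives 4.96 [13]. For unit lengths, Mestre [20] obtained 2.618, and Rohwedder and Schnaars [24] obtained 2.617. With preemption, Lindermayr, Liu and Megow [18] obtained 2 + ε.

The objective is motivated in [12] by the wish to keep each independently operated device involved in the migration only briefly. Completion time does not quite measure this. A disk whose transfers all take place in the last minute of a day-long migration is charged for the whole day, although it could have served its users until that minute. We therefore define the *involvement time* of a disk as the time from the start of its first transfer to the end of its last one. How well can the weighted sum of involvement times be approximated?

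Two lines of work come close to this question. For unit lengths and weights, the objective is a shifted form of the *deficiency* of an edge coloring [14]. Deciding whether a bipartite graph has deficiency zero is NP-complete [26], and exact methods have been developed [2, 3]. Secondly, ordering problems such as minimum containing interval graph have logarithmic approximations based on spreading metrics [8, 22]. In those problems all tasks compete for a single timeline, whereas here every disk imposes its own constraint. We know of no earlier nontrivial approximation guarantee, or super-constant hardness, for total involvement time.

**Our Contribution** We show that the approximability of the problem is polylogarithmic.

- There is a randomized O(log² n log Δ)-approximation for arbitrary lengths and weights. On graphs with no induced path on q vertices, the ratio is O(q log n log Δ) (Theorem 5.5).
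- Unless NP ⊆ DTIME(n^{polylog n}), there is no (log n)^{2−ε}-approximation, even with unit lengths and weights. This holds for simple bipartite graphs, and also for simple graphs with no induced path on 13 vertices (Theorem 6.6).

The algorithm clusters the edges using an LP metric and the partitions of [4, 9]. It then places the clusters at random in a binary tree of time slots. Random placement is a familiar way to spread a metric along a line, as in bandwidth approximation [10]. An edge that lands in a crowded region may wait for a later, larger slot, in the spirit of [12]. The final assignment uses the rounding argument of Karp et al. [16].

The lower bound starts from the coloring game of Feige et al. [11] and uses set partitions in the manner of [19]. Like the log^{2−ε} bound of Halperin and Krauthgamer for group Steiner trees [15], it places a copy of the game at every node of a tree. Certain disks play the role of the coordinates in vector scheduling, for which (log d)^{1−ε}-hardness in dimension d is known [5, 25]. Our main step is to show that small imbalances at the h levels of the tree accumulate to nearly h² on a single disk.

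## 2 Relation of Involvement Time and Interval Coloring

**Total Involvement Problem** The input is a loopless multigraph G = (V, E) without isolated vertices. Each edge e has a positive integer length p_e, and each vertex v has a weight w_v ≥ 0. Let E(v) be the set of edges at v, and let p(S) = Σ_{e∈S} p_e. Put n = |E| and Δ = max_v |E(v)|. We assume Δ ≥ 2, as otherwise the problem is trivial.

A schedule gives each edge an interval [s_e, s_e + p_e), and edges with a common endpoint must receive disjoint intervals. The goal is to minimize Σ_v w_v I_v, where

I_v = max_{e∈E(v)} (s_e + p_e) − min_{e∈E(v)} s_e.

Release times would make no difference, since a schedule can be shifted as a whole. On a bipartite graph, this is the open shop in which both jobs and machines pay for the time they are present. Logarithms are to base 2 unless written ln.

**Deficiency** With unit lengths and integer start times, a schedule is a proper edge coloring. Its deficiency is Σ_v (I_v − |E(v)|), and it is an *interval coloring* if this sum is zero.

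The trivial bound I_v ≥ p(E(v)) can be very weak. Take a cubic expander on k vertices and join a hub to all of them, with unit lengths and weights. The total load is O(k). While the hub performs the middle half of its transfers, Ω(k) expander edges join a vertex it has served to one it has not. Each such edge has an endpoint that is currently involved. Hence every schedule costs Ω(k²), and a stronger lower bound is needed.

## 3 A Linear Programming Relaxation

The variable d(e,f) represents the distance between the midpoints of e and f in the schedule, and ℓ_v represents I_v.

(LP) minimize Σ_v w_v ℓ_v, where d is a pseudometric on E, subject to:

ℓ_v ≥ p(E(v)) for all v ∈ V, (1)

ℓ_v ≥ d(e,f) for all v ∈ V and e, f ∈ E(v), (2)

Σ_{f∈S} p_f d(e,f) ≥ (p(S)² − p_e²)/4 for all v ∈ V and e ∈ S ⊆ E(v). (3)

Constraint (3) is a two-sided form of Queyranne's inequality [21], on which [12, 17] rely. To justify it, let μ be the midpoint of e, and integrate |t − μ| over the intervals of the edges of S. These intervals are disjoint, so the integral is at least p(S)²/4. The edge e contributes p_e²/4, and every other edge f contributes p_f d(e,f).

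For separation, note that p(S)²/4 = max_{ρ≥0} (ρ p(S) − ρ²). For fixed v, e and ρ, the sum Σ_{f∈S} p_f (d(e,f) − ρ) is minimized by S = {f ∈ E(v) : d(e,f) ≤ ρ}. Only these sets need to be checked, so the ellipsoid method solves the LP in polynomial time. Fix an optimal solution (d, ℓ).

### 3.1 Two Properties of the LP

**Lemma 3.1** *If S ⊆ E(v) has at least two edges and d-diameter at most δ, then p(S) ≤ 4δ.*

**Proof:** For e ∈ S, constraint (3) gives (p(S) − p_e)δ ≥ (p(S) − p_e)(p(S) + p_e)/4. Divide by p(S) − p_e > 0. □

A *hierarchy* is a sequence P_0, P_1, … of partitions of E into *clusters*, with three properties: each partition refines the next, clusters of P_i have diameter at most 2^i, and P_i = {E} for large i. Let j(v) be the least i such that E(v) lies in one cluster of P_i. Part (a) below is the argument of [4, 9], applied to sets instead of pairs.

**Lemma 3.2** *In polynomial time we can sample a hierarchy with 𝔼[2^{j(v)}] ≤ α ℓ_v for all v, where*

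*(a) α = 9(1 + ln n) in general;*

*(b) α = 2q if G is connected and has no induced path on q vertices.*

**Proof:** (a) Choose a random order of E and, independently, θ uniform in [1/4, 1/2]. The *level-i center* of e is the first edge in the order within distance θ2^i of e. Two edges share a cluster of P_i if they have the same center at every level i′ ≥ i. This defines a hierarchy.

Fix v, and list the edges as f_1, …, f_n by nondecreasing distance δ_k from the set E(v). Suppose that j(v) = i + 1. Then the edges of E(v) do not all have the same level-i center. Let f_k be the first edge in the random order with δ_k ≤ θ2^i. By (2), θ2^i < δ_k + ℓ_v, since otherwise f_k would be the center of all of E(v). Also, f_k precedes f_1, …, f_{k−1}, an event of probability 1/k that is independent of θ. Hence

𝔼[2^{j(v)}] ≤ 1 + Σ_k (1/k) Σ_{i≥0} 2^{i+1} Pr[δ_k ≤ θ2^i < δ_k + ℓ_v].

The i-th inner term is 8 times the length of [δ_k, δ_k + ℓ_v) ∩ [2^{i−2}, 2^{i−1}]. So the inner sum is at most 8ℓ_v, and the claim follows from ℓ_v ≥ 1.

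(b) Call v *small* at level i if qℓ_v ≤ 2^i. Let P_i be the finest partition that keeps E(v) together for every small v. Two distinct edges in one cluster have endpoints joined by a path of small vertices. A shortest such path is induced, so it has fewer than q vertices. By (2) and the triangle inequality, the two edges are at distance at most 2^i. Finally, j(v) ≤ ⌈log(qℓ_v)⌉. □

## 4 Algorithm

Connected components are treated separately. The *class* of an edge is c(e) = ⌈log p_e⌉. Put L = ⌈log Δ⌉ and β = 10L. Given a hierarchy, choose R ≥ max_e c(e) + 2Δ with P_R = {E}.

The *calendar* is a complete binary tree of height R, which is never built explicitly. Its nodes are called *slots*. A slot of level i is a string of R − i bits, so the leaves have level 0.

For each i < R, give each cluster of P_i an independent fair bit. Let b_i(e) be the bit of the cluster of P_i that contains e, and define

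z_i(e) = (b_{R−1}(e), …, b_i(e)).

The slots z_0(e), …, z_R(e) form a path from a leaf to the root. All edges at v have the same slot z_i for every i ≥ j(v).

For an endpoint v of e and a level i ≥ c(e), the *crowding* is

X(e,v,i) = 2^{−i} · p({f ∈ E(v) : c(f) ≤ i and z_i(f) = z_i(e)}).

The *patience* k(e) is the least integer k ≥ 1 such that

X(e,v,i) ≤ βk for both endpoints v of e and all c(e) ≤ i < c(e) + k.

Since X ≤ Δ, we have k(e) ≤ Δ. The *admissible* slots of e are the k(e) slots z_i(e) with c(e) ≤ i < c(e) + k(e).

```
SCHEDULE(G)
1  Solve the LP and sample a hierarchy by Lemma 3.2.
2  Draw the bits and compute the patience of every edge.
3  Assign every edge to an admissible slot by Lemma 5.3.
4  for each nonempty slot, in postorder of the calendar, do
5      run its edges greedily: start an edge whenever
       both of its endpoints are free
6      wait until all of these edges have finished
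```

Figure 1: Algorithm for total involvement time

## 5 Analysis

We first fix the hierarchy and consider only the random bits. The crowding at a vertex evolves from level to level like a critical branching process. The next lemma bounds its tail.

**Lemma 5.1** *For c(e) ≤ i < c(e) + Δ and x ≥ 0, we have Pr[X(e,v,i) > x] ≤ exp(3 − x/(2L)).*

**Proof:** Condition on the bits of all clusters that contain e. Let A = {f ∈ E(v) : c(f) ≤ i}. For i ≤ j ≤ i + L and K ∈ P_j, define

y(K) = 2^{−j} p(A ∩ K),

Z(K) = 2^{−i} p({f ∈ A ∩ K : b_t(f) = b_t(e) for all i ≤ t < j}).

We have y(K) ≤ 4. This follows from Lemma 3.1 if |A ∩ K| ≥ 2, and from c(f) ≤ i otherwise.

Put θ_j = 1/(2L − (j − i)). Then θ_j ≤ 1/L and θ_j + θ_j² ≤ θ_{j+1}. We show by induction on j that

ln 𝔼[exp(Z(K)/(2L))] ≤ θ_j y(K) + 1_{e∈K} · 2(j − i)/L. (4)

For j = i we have Z(K) = y(K), and (4) holds with equality.

Now let K ∈ P_{j+1}. Then Z(K) is the sum of Z(K′) over those subclusters K′ ∈ P_j whose bit equals b_j(e). The contributions of different subclusters are independent, and y(K) = Σ_{K′} y(K′)/2.

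A subcluster that does not contain e is counted with probability 1/2, independently of Z(K′). Write u = θ_j y(K′). Its contribution to the left side of (4) is at most

ln((1 + exp(u))/2) ≤ u/2 + u²/8 ≤ (θ_j + θ_j²) y(K′)/2 ≤ θ_{j+1} y(K′)/2.

A subcluster that contains e is always counted. It contributes at most

θ_j y(K′) + 2(j − i)/L ≤ θ_{j+1} y(K′)/2 + 2(j + 1 − i)/L.

Summing over the subclusters proves (4).

Finally, X(e,v,i) ≤ Σ_{K∈P_{i+L}} Z(K), and the summands are independent. Since p(A) ≤ Δ2^i, the values y(K) at this level sum to at most 1. Thus ln 𝔼[exp(X/(2L))] ≤ 1/L + 2 ≤ 3, and Markov's inequality completes the proof. □

**Corollary 5.2** *Let i(e) be the level of the slot to which e is assigned. Then 𝔼[2^{i(e)}] ≤ 3p_e.*

**Proof:** By Lemma 5.1 and a union bound, Pr[k(e) > k] ≤ 2k · exp(3 − 5k) for 1 ≤ k < Δ. Therefore

𝔼[2^{k(e)}] ≤ 2 + Σ_{k≥1} 2^k · 2k · exp(3 − 5k) < 3.

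Moreover, 2^{i(e)} ≤ 2^{c(e)+k(e)−1} ≤ p_e 2^{k(e)}. □

**Lemma 5.3** *In polynomial time we can assign the edges to admissible slots so that every vertex has load at most (β + 2)2^i in every slot of level i.*

**Proof:** Start by giving e a share x_{e,z} = 1/k(e) of each admissible slot z. For a vertex v and a slot z of level i, consider the normalized load

Σ_{e∈E(v)} (p_e/2^i) x_{e,z}.

All edges that occur in this sum have the same crowding X = X(e,v,i). Each of them has k(e) ≥ X/β, and their total length is at most 2^i X. So the normalized load is at most β.

We now round as in [16]. Each variable occurs in two loads, with coefficient at most 1. Call a variable *floating* if it lies strictly between 0 and 1; the other variables are never changed again. Call a load *protected* if raising all its floating variables to 1 would increase it by more than 2.

Suppose there are N > 0 floating variables, belonging to n′ edges. The floating variables of each of these edges sum to 1. Hence N > n′, and the sum of 1 − x over all floating variables is N − n′. The possible increases of all loads thus total at most 2(N − n′), so fewer than N − n′ loads are protected.

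Consequently, some nonzero change of the floating variables preserves the n′ assignment equations and all protected loads. Move in this direction until a variable reaches 0 or 1, and repeat. A load keeps its initial value until the first moment it is unprotected. Its final value is at most 2 larger. □

**Lemma 5.4** *The slots in the subtree of a level-i slot are executed consecutively, in total time at most 2(β + 2)(log n + 3)2^i.*

**Proof:** They are consecutive in postorder. Within a slot, an edge is delayed only while one of its endpoints is busy. By Lemma 5.3, a slot of level j therefore lasts at most 2(β + 2)2^j.

The subtree has at most min(2^{i−j}, n) nonempty slots of level j. In the sum Σ_{j≤i} min(2^i, n2^j), at most log n + 1 terms equal 2^i. The remaining terms add up to at most 2·2^i. □

**Theorem 5.5** *The total involvement problem has a randomized polynomial-time algorithm with expected approximation ratio O(log² n log Δ). If G has no induced path on q vertices, the ratio is O(q log n log Δ).*

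**Proof:** Fix v, and let i be the maximum of j(v) and the levels i(e) for e ∈ E(v). All edges at v are assigned within the subtree of a single level-i slot. By Lemma 3.2, Corollary 5.2 and (1),

𝔼[2^i] ≤ 𝔼[2^{j(v)}] + Σ_{e∈E(v)} 𝔼[2^{i(e)}] ≤ (α + 3)ℓ_v.

Lemma 5.4 now gives 𝔼[I_v] ≤ 2(β + 2)(log n + 3)(α + 3)ℓ_v. Multiply by w_v and sum over v. □

## 6 Unit Processing Times

We now prove the lower bound. All lengths and weights in this section equal 1.

### 6.1 Two known tools

**A two-prover game** Let Γ be a 5-regular graph on n_0 vertices, and let r ≥ 1. A verifier picks a uniformly random r-tuple φ of edges of Γ. It then picks a random endpoint of each edge, forming a tuple ψ. There are U = |E(Γ)|^r possible tuples φ.

The first prover receives φ and answers with a proper 3-coloring of each of its edges, separately. There are T = 6^r possible answers a. The second prover receives ψ and answers with some b ∈ {1,2,3}^r. The verifier accepts if b equals the restriction π_{φψ}(a) of a to ψ.

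The following is a consequence of [11] and parallel repetition [23]; see [6, Theorem 2.1 and Corollary 2.3]. There is a constant c > 0 for which it is NP-hard to distinguish between:

- *yes-instances*, in which Γ is 3-colorable;
- *no-instances*, in which, for every r, no strategy is accepted with probability greater than ζ = 2^{−cr}.

A random *test* ω = (ψ, φ, φ′) is obtained by drawing (φ, ψ) as the verifier does, and then drawing φ′ as an independent copy of φ conditioned on ψ. Both φ and φ′ are uniformly distributed. Every φ occurs in a test of the form (ψ, φ, φ).

**Small-bias signs** For a finite set Y and δ > 0, one can construct, in time polynomial in |Y|/δ, a multiset 𝒮 of (log|Y|/δ)^{O(1)} functions σ: Y → {−1, 1} with the following properties. It is closed under negation, and |𝔼_σ[σ(i)σ(j)]| ≤ δ for all distinct i, j ∈ Y. To obtain it, number Y by binary strings, evaluate the linear functions given by a δ-biased set [1], and add their negations.

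### 6.2 The construction

Fix ε ∈ (0,1), and assume that n_0 is large. Let h = ⌈(log n_0)^{2/ε}⌉. Choose r = Θ(log h) so that ζ ≤ h^{−6} and T ≥ h⁴. Put

γ = ⌊h²/log³ h⌋, κ = 2h³, λ = 5κ, τ = κ/(100γ), δ = τ²/(8λ²).

Take a complete UT-ary tree of height h, with its leaves at level 0. The children of a node y are named y(φ,a), one for each tuple φ and each answer a to φ. Let m = (UT)^h be the number of leaves. Construct 𝒮 with bias δ on the set of pairs (y,b), where y is an internal node and b ∈ {1,2,3}^r.

A *seed* is a pair (ω,σ) consisting of a test ω = (ψ,φ,φ′) and some σ ∈ 𝒮. It maps a set P of nodes of one level to the set P[ω,σ] that consists of

- the children y(φ,a) with y ∈ P and σ(y, π_{φψ}(a)) = +1, and
- the children y(φ′,a) with y ∈ P and σ(y, π_{φ′ψ}(a)) = −1.

A *frontier* is a set obtained from {root} by a sequence of at most h seeds. If φ′ = φ, then P[ω,σ] contains all the children y(φ,a) with y ∈ P. In particular, every node belongs to some frontier.

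Let M be the number of sequences of h seeds. Put D = 2h³M²m² and Λ = (h + 1)MmD. The transfer graph G has four kinds of vertices.

- There is one *server* for each sequence of h seeds. It *serves* the leaves in the resulting frontier.
- Each leaf x has M *clocks*.
- Each leaf x has D *clients*. A client of x is adjacent to all clocks of x and to all servers that serve x.
- Each node y of level i ≥ 1 has MU^i *monitors*. A monitor of y is adjacent to all clocks of all leaves below y.

The graph G is simple and bipartite, with the servers and clocks on one side. Let G⁺ be obtained from G by joining every two servers.

**Lemma 6.1** *G⁺ has no induced path on 13 vertices.*

**Proof:** Delete the servers. The neighborhoods of the clients and monitors then form a laminar family of sets of clocks. An induced path on six vertices would contain two clients or monitors whose neighborhoods intersect without being nested, so no such path exists.

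An induced path of G⁺ contains at most two servers, and they are consecutive. It therefore has at most 5 + 2 + 5 vertices. □

### 6.3 Yes-instances

**Lemma 6.2** *If Γ is 3-colorable, then G⁺, and hence G, has a schedule of cost at most 4Λ.*

**Proof:** Fix a proper coloring of Γ. Permuting its three colors separately in each of the r coordinates gives T strategies that are always accepted. Number them 0, …, T − 1. Each answer a to a tuple φ is used by exactly one strategy, whose number we call the *digit* of y(φ,a).

For any seed and any strategy, the strategy's answers to φ and φ′ have the same restriction to ψ. So the seed selects exactly one child of y ∈ P with each digit.

Let pos(x) be the number written in base T by the digits on the path from the root to the leaf x. The leaves of any one server have distinct positions. The positions below a node of level i lie among T^i consecutive integers.

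Give the leaf x the time window of length 3D that starts at 3D·pos(x). Number the clients of x from 0 to D − 1, the servers from 0 to M − 1, and the clocks of x from M to 2M − 1. Start the edge between client k of x and its neighbor number j at offset k + j in the window of x. These edges finish by offset 2D.

There are at most hM²m² ≤ D monitor edges. Number them from 0, and start edge number j at offset 2D + j in the window of its clock's leaf. Finally, run the at most M² ≤ D edges between servers one after another, from time 3DT^h. No two adjacent edges overlap.

Each client has involvement at most 2M, and each server at most 4Dm. Level i has (UT)^{h−i}MU^i monitors, or clocks if i = 0, each with involvement at most 3DT^i. Every level thus costs at most 3MmD. The total is at most (3(h + 1) + 6)MmD ≤ 4Λ. □

### 6.4 No-instances

Suppose that Γ is a no-instance and that G has a schedule of cost at most γΛ. We derive a contradiction. From now on, time is measured in units of D.

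For a node y, let J_y be the shortest involvement interval among its monitors, or among its clocks if y is a leaf. If x is a leaf below y, then J_x and J_y intersect, since the two chosen vertices share an edge. Let γ_i be the average of |J_y|/T^i over the nodes of level i. The monitors or clocks of that level cost at least γ_i MmD, so

Σ_{i=0}^{h} γ_i ≤ γ(h + 1) ≤ h³. (5)

Call a leaf x *alive* if |J_x| ≤ κ. By (5), at least half of the leaves are alive. An alive leaf belongs to *cell* t if the left end of J_x lies in [tκ, (t + 1)κ).

Let N_y be the number of cells that contain an alive leaf of the subtree of y. Let ν_i be the average of N_y/T^i over level i. For an internal node y, the relevant left ends lie in an interval of length |J_y| + κ. Thus N_y ≤ |J_y|/κ + 3, and

ν_i ≤ γ_i/κ + 3/T ≤ 1 for i ≥ 1. (6)

**Lemma 6.3** *Every server serves fewer than λ alive leaves of any one cell.*

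**Proof:** At most γΛ/D ≤ h³Mm ≤ D/2 clients are involved for more than one time unit. So every leaf has at least D/2 clients that are involved for at most one unit.

Let x be an alive leaf of cell t. Each such client of x has an edge inside J_x ⊆ [tκ, (t + 2)κ]. Hence all its edges lie in [tκ − 1, (t + 2)κ + 1]. A server can run at most (2κ + 2)D edges in this interval. It therefore serves at most 4κ + 4 < λ alive leaves of cell t. □

We next define a potential g_t(y) for each cell t. It measures how many leaves of that cell a well-chosen server can collect below y. For a leaf, g_t(x) = 1 if x is alive and in cell t, and g_t(x) = 0 otherwise. For an internal node y and a test ω = (ψ,φ,φ′), put

F(b) = Σ_{a: π_{φψ}(a)=b} g_t(y(φ,a)), F′(b) = Σ_{a: π_{φ′ψ}(a)=b} g_t(y(φ′,a)),

B_t(y,ω) = ½ Σ_b (F(b) + F′(b)),

H_t(y,ω) = Σ_{b: |F(b)−F′(b)| ≥ τ} |F(b) − F′(b)|.

With η = ¼ √(τ/λ), define

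g_t(y) = 𝔼_ω[B_t(y,ω) + ηH_t(y,ω)].

The first term is what random signs collect on average. The second is a gain obtained by choosing the signs well. The potential is nonnegative, and it vanishes unless t is one of the N_y cells of y. Write g_t(P) = Σ_{y∈P} g_t(y).

**Lemma 6.4** *For every cell t and every frontier P, we have g_t(P) < λ.*

**Proof:** We use induction on the level of P. Level 0 is Lemma 6.3.

At a higher level, fix ω. Let B and H be the sums of B_t(y,ω) and H_t(y,ω) over y ∈ P. It suffices to show that B + ηH < λ.

Let ξ be the vector with entries ξ(y,b) = F(b) − F′(b) for y ∈ P, and with all other entries zero. For every σ ∈ 𝒮, the induction hypothesis gives

B + ½⟨σ,ξ⟩ = g_t(P[ω,σ]) < λ. (7)

Averaging over σ and −σ gives B < λ, which settles the case H = 0. It also gives H ≤ ‖ξ‖₁ ≤ 2B < 2λ.

If H > 0, then H ≥ τ, and so

𝔼_σ[⟨σ,ξ⟩²] ≥ ‖ξ‖₂² − δ‖ξ‖₁² ≥ τH − τ²/2 ≥ τH/2.

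Since 𝒮 is closed under negation, some σ satisfies

⟨σ,ξ⟩ ≥ √(τH/2) ≥ (H/2)√(τ/λ) = 2ηH,

where the second inequality uses H < 2λ. Substitute this σ in (7). □

Let A_i be the average of T^{−i} Σ_t g_t(y) over the nodes y of level i. Then A_0 ≥ 1/2. The soundness of the game forces this quantity to grow.

**Lemma 6.5** *For 0 ≤ i < h, we have A_{i+1} ≥ A_i. If moreover i ≥ 1 and γ_i ≤ 4γ, then A_{i+1} ≥ (1 + η)A_i.*

**Proof:** Because φ and φ′ are uniform, 𝔼_ω[B_t(y,ω)] is T times the average potential of the children of y. So the B-terms contribute exactly A_i to A_{i+1}. This proves the first claim, and shows that A_i ≥ 1/2 for all i.

To bound the H-terms, fix t and a node y of level i + 1. For each φ, some frontier contains all the children y(φ,a). By Lemma 6.4, Σ_a g_t(y(φ,a)) < λ.

Consider the following strategies. The first prover answers a with probability g_t(y(φ,a))/λ, and answers arbitrarily with the remaining probability. The second prover, given ψ, draws φ′ conditioned on ψ, simulates the first prover on φ′, and returns the restriction of the result. Since Γ is a no-instance,

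𝔼_ω[Σ_b F(b)F′(b)] ≤ ζλ². (8)

For reals F, F′ ≥ 0, we have |F − F′| = F + F′ − 2 min(F,F′) and min(F,F′) ≤ τ + FF′/τ. Discarding a difference smaller than τ loses at most τ. Apply these facts to each b with F(b) + F′(b) > 0. The result is

H_t(y,ω) ≥ 2B_t(y,ω) − 3τ·|{b : F(b) + F′(b) > 0}| − (2/τ) Σ_b F(b)F′(b). (9)

The cardinality in (9) is at most the number of children y(φ,a) with positive potential, plus the same number for φ′. Its sum over t therefore has expectation at most 2T times the average of N_{y′} over the children y′ of y.

Sum (9) over the N_y cells of y, take the expectation over ω, average over y, and divide by T^{i+1}. Using (8), we obtain

A_{i+1} ≥ A_i + η(2A_i − 6τν_i − 2ζλ²ν_{i+1}/τ).

If i ≥ 1 and γ_i ≤ 4γ, then (6) gives ν_i ≤ 5γ/κ, so 6τν_i ≤ 0.3. Also,

2ζλ²ν_{i+1}/τ ≤ 5000ζκγ ≤ 10⁴/h ≤ 0.2.

The expression in parentheses is thus at least 2A_i − 1/2 ≥ A_i. □

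**Theorem 6.6** *For every fixed ε > 0, the total involvement problem has no polynomial-time (log n)^{2−ε}-approximation unless NP ⊆ DTIME(n^{polylog n}). This holds with unit lengths and weights on simple bipartite graphs. It also holds with unit lengths and weights on simple graphs with no induced path on 13 vertices. For randomized algorithms, the same statements hold with BPTIME in place of DTIME.*

**Proof:** We may assume ε < 1. By (5), at most (h + 1)/4 levels have γ_i > 4γ. So the second part of Lemma 6.5 applies to at least h/2 levels. Since

η = 1/(4√(500γ)) ≥ (log h)^{3/2}/(90h),

we get

A_h ≥ ½(1 + η)^{h/2} = exp(Ω((log h)^{3/2})).

On the other hand, Lemma 6.4 and (6) give A_h ≤ λν_h ≤ 10h³. For large h this is a contradiction.

Thus, on a no-instance, every schedule of G costs more than γΛ. The same is true of G⁺, because deleting edges never increases an involvement time. Together with Lemma 6.2, this gives a gap of γ/4 for both graphs.

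It remains to bound their size. We have |𝒮| = h^{O(1)}, and there are at most 2^r U² tests. Hence the number n of edges satisfies

log n = O(hr log n_0) = O(h^{1+ε/2} log h),

and the reduction runs in deterministic time n_0^{polylog n_0}. Since (1 + ε/2)(2 − ε) < 2, the gap γ/4 exceeds 2(log n)^{2−ε} for large n_0. The spare factor 2 covers, by Markov's inequality, algorithms whose guarantee holds in expectation. Lemma 6.1 gives the statement about induced paths. □

Theorems 5.5 and 6.6 determine the exponent of the best ratio when induced paths on q vertices are excluded, for every fixed q ≥ 13. On general graphs, we leave open whether the additional factor log n from Lemma 3.2(a) is necessary.
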